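# Principal Components Based on Spatial Signs: Approaching the Exact Minimax Risk under Contamination in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Dang and Chen (2013) studied a scatter estimator that takes its directions from spatial ranks and then applies a low-dimensional robust estimator to the projected data. We show that these directions can fail in high dimensions, and that a two-stage plan of this kind can nevertheless come arbitrarily close to optimal. The model is an elliptical distribution with known center and any fixed fraction $\varepsilon<1$ of arbitrary outliers. For a principal subspace of fixed dimension $k$, under fixed bounds on the eigenvalue ratios $\lambda_{k+1}/\lambda_k<1$ and $\lambda_1/\lambda_k$, we construct an estimator whose maximum risk is within any prescribed $\delta$ of the minimax risk over all estimators. The loss is the sum of squared sines of the canonical angles. With no assumption on the eigenvalues, we also find a direction that explains a fraction $(1-\varepsilon)^2-\delta$ of the largest eigenvalue with probability $1-\delta$. The constant $(1-\varepsilon)^2$ is best possible. Sample size and arithmetic cost are polynomial in the dimension, with a degree that depends on the fixed parameters and is not estimated.

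**Key words and phrases:** Principal components; spatial sign; contamination; minimax risk; elliptical distribution; polynomial time.

## 1 Introduction

Principal components are usually computed from the sample covariance matrix, whose eigenvectors can be controlled by a single outlier. Robust alternatives include projection pursuit (Li and Chen, 1985) and the eigenvectors of spatial sign and rank covariance matrices (Marden, 1999; Visuri, Koivunen and Oja, 2000). Choosing among them involves a compromise between resistance and cost. We ask whether that compromise is necessary.

Yu, Dang and Chen (2013) analyzed the modified spatial rank covariance matrix (MRCM), which combines rank-based eigenvectors with robust univariate scales. It is fast and has a maximal breakdown point. As they recall from Tyler (2005), however, the breakdown point of a scatter matrix says nothing about its eigenvectors. They treat the eigenvectors under infinitesimal contamination and leave the global question aside.

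Later work has determined rates. Chen, Gao and Ren (2018) obtained minimax rates under Huber's (1964) model from matrix depth, for which no polynomial-time algorithm is known. Efficient methods include those of Xu, Caramanis and Mannor (2010) and Diakonikolas et al. (2016). For normal data, Diakonikolas et al. (2018) reached covariance error $O(\varepsilon)$ in time polynomial in the dimension. Jambulapati, Li and Tian (2020) captured a fraction $1-O(\varepsilon\log(1/\varepsilon))$ of the largest eigenvalue for sub-Gaussian data. Novikov (2025) obtained error $O(\varepsilon\log(1/\varepsilon))$ for elliptical data under an effective rank condition. These rates concern small $\varepsilon$ and lose at least a constant factor. For a majority of outliers, the usual remedy is to return a list of estimates (Charikar, Steinhardt and Valiant, 2017).

Our main contribution is that, under the assumptions stated in the abstract, polynomial time need not cost even a constant factor. For every fixed $\varepsilon<1$, one estimate comes arbitrarily close to the exact minimax risk, simultaneously for all radial distributions. To our knowledge, this was not known even for the first component of a normal distribution.

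The tool is a reduction to a subspace of bounded dimension. This subspace need not contain the true principal directions, even approximately. It contains many statistically interchangeable substitutes for their missing part, and we show that this is enough.

Several ingredients are borrowed. Filtering comes from Diakonikolas et al. (2016). Using low-degree moments to isolate a small subspace for exhaustive search appears in Diakonikolas et al. (2018) and Diakonikolas, Kane and Stewart (2018). Theorem 3.2 uses the maximizer of a product of linear forms, as in the plank theorems of Ball (2001), Ortega-Moreno (2021) and Zhao (2022). See Galicer, Ortega-Moreno and Pinasco (2026) for weighted versions, and Lorentz (1977) for a related inequality for incomplete polynomials.

Section 2 presents the reduction and Section 3 the optimality results. Section 4 gives a comparison with the MRCM, and Section 5 discusses limitations. The proofs are collected in the Appendix.

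## 2 Spatial signs and a reduction to bounded dimension

### 2.1 Spatial signs and ranks

The spatial sign is $S(x)=x/|x|$, with $S(0)=0$. For independent $X,Y,Z$ from $G$, the spatial rank covariance matrix is
$$\Sigma_R(G)=\mathbb E\,S(X-Y)S(X-Z)^T.$$
For a nonzero matrix $\Gamma\succeq0$, let $\mathcal A(\Gamma)$ be the law of $S(g)$, where $g\sim N(0,\Gamma)$. It depends weakly continuously on $\Gamma$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $P_L$ for the orthogonal projection onto $L$. A *frame* is a matrix with orthonormal columns. A symmetric matrix is *on* a subspace $W$ if it vanishes on $W^\perp$.

### 2.2 Contaminated elliptical models

Let $d\ge2$. A centered elliptical distribution $F$ is the law of $\Sigma^{1/2}Y$, where $\Sigma\succ0$, $Y$ is spherically symmetric and $\mathbb P(Y=0)=0$. No moments are assumed. Its spatial sign has law $\mathcal A(\Sigma)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$.

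Fix $0<\varepsilon<1$ and put $c=1-\varepsilon$. In an *$\varepsilon$-contaminated sample* $z_1,\dots,z_n$, each index is independently good with probability $c$. Given these unobserved labels, the good observations are independent draws from $F$. The others are arbitrary and may depend on the good ones. This includes sampling from $cF+\varepsilon H$ for any $H$.

Quantities called *constant* or *bounded* depend only on the parameters declared fixed, never on $d$, $n$, $F$ or the data. *Polynomial time* means $(nd)^{O(1)}$ operations in exact real arithmetic, including comparisons and extraction of real roots of univariate polynomials. Estimators may be randomized.

### 2.3 The reduction

Fix integers $k,m\ge1$ and a tolerance $0<\eta<1/10$, and let $d>k$. A *test function* is a 1-Lipschitz function from a unit sphere to $[0,1]$. Given a measure $\mu$ on $\mathbb R^d$ of mass at most one, a number $\beta>0$ and a frame $B$, define
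$$\nu_B(f)=\int f(S(B^Tx))\min\{1,|B^Tx|/\beta\}\,d\mu(x).$$
Thus $\nu_B$ is a measure of mass at most one on a sphere. For a matrix $0\preceq\Gamma\preceq I$ on $W$, put
$$\Delta_W(\Gamma)=\sup_{B,f}\ \|B^T\Gamma B\|\Big\{c\int f\,d\mathcal A(B^T\Gamma B)-\nu_B(f)\Big\}. \tag{1}$$
Here $f$ ranges over test functions and $B$ over frames with at most $m$ columns, all in $W$. Terms with $B^T\Gamma B=0$ are zero. A small value of (1) says that, in each low-dimensional projection, mass $c$ could have come from shape $\Gamma$.

**Lemma 2.1** *There are constants $\beta,\xi,N>0$ and a polynomial-time algorithm with the following properties. From the spatial signs it computes a finitely supported measure $\mu$ of mass at most one, a subspace $L_0$ of dimension at most $N$, and at most $N$ symmetric matrices $M_\ell$ of norm at most $N$, such that:*

*(i) $\int(b^Tx)^2d\mu\le N$ for all unit vectors $b$.*

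*(ii) If frames $B,B'$ with at most $m$ columns satisfy $P_{L_0}B=P_{L_0}B'$ and $\|B^TM_\ell B-B'^TM_\ell B'\|\le\xi$ for all $\ell$, then $|\nu_B(f)-\nu_{B'}(f)|\le\eta$ for all test functions $f$.*

*(iii) For an $\varepsilon$-contaminated sample of size $n\ge d^N$, we have $\Delta_{\mathbb R^d}(\Sigma/\lambda_1)\le\eta$ with probability at least $1-\eta$.*

For a subspace $L$, write $\mathcal M(L)=L+\sum_\ell M_\ell L$. The *profile* of a frame $E$ is the array $(E^TM_\ell E)_\ell$, with the Euclidean distance on its entries. For each number of columns from $1$ to $k$, fix a $\xi/2$-net of bounded size for the possible profiles. Call the points of these nets *targets*. Put $h=\lceil8k^2/\eta^2\rceil$ and $j_0=\lceil k/\eta^3\rceil$. The reduction has four steps.

1. Compute $\mu$, $L_0$ and the $M_\ell$ from Lemma 2.1.
2. For $j=0,\dots,j_0-1$, start with $W_j=L_j$. For each target, repeat the following $h$ times: search for a frame orthogonal to the current $\mathcal M(W_j)$ whose profile is within $\xi/2$ of the target, and append its columns to $W_j$ if one exists. After all targets, set $L_{j+1}=\mathcal M(W_j)$.
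3. Choose $j$ uniformly from $\{0,\dots,j_0-1\}$ and set $W=W_j$.
4. By a grid search, find a set $\mathcal C$ of boundedly many matrices $0\preceq\Gamma\preceq I$ on $W$. Every member must have $\Delta_W\le4\eta$, and every such matrix with $\Delta_W\le2\eta$ must be within operator distance $\eta$ of a member.

**Theorem 2.1** *These steps take polynomial time, and $\dim W$ is bounded. Let $V$ be a frame of $k$ leading eigenvectors of $\Sigma$. For an $\varepsilon$-contaminated sample of size $n\ge d^N$, the following holds with probability at least $1-2\eta$. For every $T\succeq0$ on $W$ with trace $k$, there are $\Gamma\in\mathcal C$ and a matrix $J$ with $J^TJ=P_W$ such that*
$$\|\Gamma-J^T\Sigma J/\lambda_1\|\le\eta,\qquad \|(I-JJ^T)V\|\le\eta,\qquad \|JTJ^T-T\|_1\le\eta. \tag{2}$$

Whatever estimate $T$ is chosen in $W$, the subspace can therefore be moved so that it almost contains the true directions, while $T$ hardly moves.

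## 3 Robustness property of the estimators

### 3.1 Canonical angle approach

Fix $k$, $0<\rho<1$ and $\kappa\ge1$. For $d>k$, let
$$\Theta_d=\{\Sigma\succ0:\ \lambda_{k+1}\le\rho\lambda_k,\ \ \lambda_1\le\kappa\lambda_k\}.$$
Write $P(\Sigma)$ for the projection onto the $k$ leading eigenvectors. The loss of a $k$-dimensional subspace $U$ is
$$\mathcal L(U,\Sigma)=k-\operatorname{tr}\{P_UP(\Sigma)\},$$
the sum of the squared sines of the canonical angles. Let $\operatorname{tr}_k$ denote the sum of the $k$ largest eigenvalues, and $\phi_\Sigma$ the $N(0,\Sigma)$ density. Define
$$R_d=\sup\Big\{k-\operatorname{tr}_k\Big(\frac1r\sum_{i=1}^rP(\Sigma_i)\Big):\ r\ge1,\ \Sigma_i\in\Theta_d,\ \int\max_i\phi_{\Sigma_i}\le\frac1c\Big\}. \tag{3}$$

**Theorem 3.1** *Fix $\varepsilon\in(0,1)$, $k$, $\rho$, $\kappa$ and $\delta>0$.*

*(i) For every $n$ and every estimator $\hat U$, the supremum of $\mathbb E\mathcal L(\hat U,\Sigma)$ over samples from $cN(0,\Sigma)+\varepsilon H$, with $\Sigma\in\Theta_d$ and $H$ arbitrary, is at least $R_d$.*

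*(ii) There are a constant $N$ and a polynomial-time estimator $\hat U$, based only on spatial signs, such that*
$$\mathbb E\mathcal L(\hat U,\Sigma)\le R_d+\delta$$
*for every $d>k$, every centered elliptical distribution with $\Sigma\in\Theta_d$, and every $\varepsilon$-contaminated sample of size $n\ge d^N$.*

**Remark 3.1** (i) Thus $R_d$ is the limit of the minimax risk as $n\to\infty$. Unlimited computation, unlimited data and knowledge of normality together improve on the maximum risk of $\hat U$ by at most $\delta$.

(ii) Appending a common small diagonal block to the $\Sigma_i$ shows that $R_d\ge R_{k+1}$. Two slightly rotated copies of one matrix show that $R_{k+1}>0$. The bound may therefore also be written as $(1+\delta)R_d$.

(iii) For $k=1$, the condition involving $\kappa$ is empty. For every $k$, the effective rank and the smallest eigenvalue are unrestricted.

### 3.2 Explained variance approach

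Without an eigenvalue gap, a unit vector $u$ is naturally judged by $u^T\Sigma u/\lambda_1$. Here the optimal constant is explicit.

**Theorem 3.2** *Fix $\varepsilon,\delta\in(0,1)$.*

*(i) For every $n$, every estimator $\hat u$ and every $\gamma\in(0,1)$, there is a distribution $cN(0,\Sigma)+\varepsilon H$ under which $\hat u^T\Sigma\hat u\le\{(1-\varepsilon)^2+\gamma\}\lambda_1$ with probability at least $2\sqrt\gamma/\pi$.*

*(ii) There are a constant $N$ and a polynomial-time estimator $\hat u$, based only on spatial signs, such that*
$$\mathbb P\big[\hat u^T\Sigma\hat u\ge\{(1-\varepsilon)^2-\delta\}\lambda_1\big]\ge1-\delta$$
*for every centered elliptical distribution and every $\varepsilon$-contaminated sample of size $n\ge d^N$.*

**Remark 3.2** (i) No fraction above $(1-\varepsilon)^2$ can be guaranteed with probability arbitrarily close to one. Every smaller fraction can, in polynomial time.

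(ii) If $\lambda_2\le\rho\lambda_1$, then $u^T\Sigma u/\lambda_1\le1-(1-\rho)\mathcal L(u,\Sigma)$. The two theorems therefore give $R_d\le(2\varepsilon-\varepsilon^2)/(1-\rho)$ for $k=1$, in every dimension.

## 4 Comparison with the MRCM

The directions of the MRCM are the eigenvectors of $\Sigma_R$. They satisfy no comparable dimension-free bound.

**Theorem 4.1** *Let $\varepsilon,\rho\in(0,1)$ and $\Sigma=\rho I+(1-\rho)vv^T$ with $|v|=1$. Let $p\ge1$ be an integer with $p+1\le\varepsilon\rho d$. There is a distribution $H$ such that every unit eigenvector $u$ of $\Sigma_R(cN(0,\Sigma)+\varepsilon H)$ satisfies $(u^Tv)^2\le2/p$.*

For any fixed $\varepsilon>0$, the worst-case loss of the population MRCM direction thus tends to its largest possible value, one, as $d\to\infty$. No choice of univariate scale helps, because all the available directions are almost orthogonal to $v$.

## 5 Discussion

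In the two problems above, the best possible robustness can be approached by extracting a subspace from spatial signs and solving a robust problem of bounded dimension. The signs must be filtered, and our construction uses their higher moments as well as their covariance.

The results establish what is possible in polynomial time and do not provide a practical procedure. Several constants come from compactness arguments, and we have not bounded the exponent $N$ explicitly. The estimators use the values of the fixed parameters. We have no closed form for $R_d$. The outliers may depend on the good observations, but an adversary may not choose which good observations to delete.

If the center is unknown, one can use the differences $z_{2i}-z_{2i-1}$, in the spirit of spatial ranks. They form a $(2\varepsilon-\varepsilon^2)$-contaminated sample from a centered elliptical distribution with the same $\Sigma$. Both guarantees hold at that contamination level. We do not claim that they are optimal for an unknown center.

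## 6 Appendix

For a symmetric matrix $M$, define symmetric Hermite tensors by
$$\exp(b^Tx-b^TMb/2)=\sum_{j\ge0}\langle H_j^M(x),b^{\otimes j}\rangle/j!.$$
Tensors carry the Euclidean norm. Comparing generating functions gives
$$H_j^M(x)=\sum_{i\le j/2}a_{ji}\operatorname{Sym}\{(M'-M)^{\otimes i}\otimes H_{j-2i}^{M'}(x)\},\qquad a_{ji}=\frac{j!}{2^ii!(j-2i)!}\le2^jj^i. \tag{4}$$
The letter $C$ denotes absolute constants.

**Lemma 1** *Let $0\prec\Lambda\preceq I$, $\varrho=\operatorname{tr}\Lambda$, $g\sim N(0,\Lambda)$ and $x=\sqrt\varrho\,S(g)$. For $j\ge1$ and every unit tensor $A$,*
$$\{\mathbb E\langle A,H_j^\Lambda(x)\rangle^2\}^{1/2}\le(Cj^{3/4})^j.$$

**Proof:** We have $H_j^\Lambda(x)=\mathbb E_z(x+\sqrt{-1}\,z)^{\otimes j}$ with $z\sim N(0,\Lambda)$. Gaussian concentration of $|z|$ gives
$$|H_j^\Lambda(x)|\le(2\sqrt\varrho+C\sqrt j)^j. \tag{5}$$
Since $\|\Lambda\|_F^2\le\varrho$, the lower tail bound for Gaussian quadratic forms shows that $\Omega=\{|g|^2<\varrho/2\}$ has probability at most $e^{-\varrho/16}$. By (5), this event contributes at most $(C\sqrt j)^j$ to the $L^2$ norm.

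Outside $\Omega$, write $x=tg$, so that $t^2\le2$. Put $\zeta=\sqrt\varrho\,(t^2-1)1_{\Omega^c}$. Then
$$|\zeta|\le\min\{\sqrt\varrho,\ 2\big||g|^2-\varrho\big|/\sqrt\varrho\}.$$
Bernstein's inequality, which is needed only for $y\le\sqrt\varrho$, yields $\mathbb P(|\zeta|>y)\le2e^{-y^2/C}$. Hence $\|\zeta^i\|_{L^4}\le(Cj)^{i/2}$ for $i\le j/2$.

Apply (4) with $M=\Lambda$ and $M'=t^2\Lambda$, noting that $H_l^{t^2\Lambda}(tg)=t^lH_l^\Lambda(g)$. The $i$th term of $\langle A,H_j^\Lambda(x)\rangle$ is
$$a_{ji}\,t^{j-2i}\zeta^i\langle A_i,H_{j-2i}^\Lambda(g)\rangle.$$
Here $A_i$ is the contraction of $\operatorname{Sym}A$ with $(\Lambda/\sqrt\varrho)^{\otimes i}$, so it is deterministic and has norm at most one. By Gaussian hypercontractivity, the last factor has $L^4$ norm at most $(3j)^{(j-2i)/2}$. By Hölder's inequality, the term has $L^2$ norm at most $C^jj^{j/2+i/2}\le C^jj^{3j/4}$. Summing over $i$ finishes the proof. □

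**Proof of Lemma 2.1:** We choose small constants $\beta,\theta$ first, then a large even degree $q$, then $\xi$, and finally $N$.

Normalize $\operatorname{tr}\Sigma=1$. Among the powers of two in $[1/d,1]$ there is a $\tau_*$ with $\lambda_1\le\tau_*<2\lambda_1$. Put $\Lambda=\Sigma/\tau_*$ and $x_i=S(z_i)/\sqrt{\tau_*}$. Let $\mathcal I$ be the set of good indices. The $x_i$ with $i\in\mathcal I$ have the law in Lemma 1, with $\varrho\le d$.

*The good event.* If $n\ge d^N$ and $N$ is large, the following statements hold together with probability at least $1-\eta$.

(a) $|\mathcal I|\ge(c-\theta)n$, where $\theta<c/2$.

(b) $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\langle A,H_j^\Lambda(x_i)\rangle^2\le(Cj^{3/4})^{2j}$ for all $1\le j\le q$ and all unit $A$.

(c) The averages over $\mathcal I$ of $f(S(B^Tx))$ and of $1\{|b^Tx|<\beta\}$ are within $\theta$ of their expectations, uniformly over test functions $f$, frames $B$ with at most $m$ columns, and vectors $b$.

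Statement (a) is a binomial tail bound. For (b), Chebyshev's inequality and (5) show that each empirical second moment operator is within Frobenius distance one of its expectation. For (c), approximate $f\circ S$ by a step function on a fixed fine partition into polyhedral cones. Intersections of boundedly many halfspaces have VC dimension $O(d)$, so the VC inequality applies.

*Candidates.* We use Theorem 3.3 in the arXiv version of Diakonikolas, Kane and Kongsgaard (2020). Suppose that a finite set of vectors has a subset of relative size at least $\alpha\in(0,1/2)$, with covariance at most $I$ and mean within distance one of a point $y$. Their polynomial-time algorithm then returns $O(\alpha^{-2})$ vectors, one of which is within $O(\alpha^{-1/2}\log(1/\alpha))$ of $y$.

For each power of two $\tau\in[1/d,1]$, apply this algorithm with $\alpha=c/3$ to the matrices $S(z_i)S(z_i)^T/\tau$, rescaled by an absolute constant. Stop any run that exceeds its time bound. Scale back and symmetrize the outputs. Since $H_2^\Lambda(x)=xx^T-\Lambda$, statements (a) and (b) ensure that some output $M_*$ at $\tau_*$ satisfies $\|M_*-\Lambda\|_F\le K$, where $K$ depends only on $c$. The *candidates* are the output pairs $(\tau,M)$ with $\|M\|\le1+K$.

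By (4), (b) and $j^i\le(j^{3/4})^{2i}$, there is $K_1$ depending only on $c$ such that $\gamma_j=(K_1j^{3/4})^j$ satisfies
$$\Big\{\frac1n\sum_{i\in\mathcal I}\langle A,H_j^{M_*}(x_i)\rangle^2\Big\}^{1/2}\le2^{-j}\gamma_j|A|,\qquad1\le j\le q. \tag{6}$$

*Filtering.* Give each index a residual weight $p_i=1$, and process the candidates in increasing order of $\tau$. For a candidate $(\tau,M)$, form the vectors
$$\varphi_i=\big(H_j^M(S(z_i)/\sqrt\tau)/\gamma_j\big)_{j=1}^q$$
and start with $w_i=p_i$. While some unit vector $A$ has $n^{-1}\sum_iw_i\langle A,\varphi_i\rangle^2>1/\theta$, update
$$w_i\leftarrow w_i\Big(1-\frac{\langle A,\varphi_i\rangle^2}{\max_{l:w_l>0}\langle A,\varphi_l\rangle^2}\Big).$$
Each round needs one spectral decomposition and removes an index, so there are at most $n$ rounds. If the final weights sum to at least $\theta n$, accept the candidate as $(\tau_\ell,M_\ell)$, put
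$$\mu_\ell=\frac1n\sum_iw_i\,\delta_{S(z_i)/\sqrt{\tau_\ell}},$$
and subtract $w_i$ from $p_i$. Otherwise leave the $p_i$ unchanged. At most $1/\theta$ candidates are accepted, and $\mu=\sum_\ell\mu_\ell$ has mass at most one.

*Proof of (iii).* At $(\tau_*,M_*)$, inequality (6) gives $n^{-1}\sum_{i\in\mathcal I}\langle A,\varphi_i\rangle^2\le1$. In each round, at most a fraction $\theta$ of the removed weight is therefore good. The filter removes at most $\theta n$ good weight in total. Whether or not this candidate is accepted, the residual good weight afterwards is at most $2\theta n$.

All candidates accepted so far have $\tau_\ell\le\tau_*$, so their atoms are multiples of the $x_i$ by factors at least one. For any unit vector $b$ in the range of $B$, it follows that
$$\nu_B(f)\ge\frac1n\sum_{i\in\mathcal I}f(S(B^Tx_i))\,1\{|b^Tx_i|\ge\beta\}-2\theta. \tag{7}$$
Frames with $\|B^T\Sigma B\|\le\eta\lambda_1$ contribute at most $\eta$ to (1). For any other frame, choose $b$ with $b^T\Lambda b\ge\eta/2$. Writing $x=tg$ and using $\mathbb Et^{-2}=1$, we get
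$$\mathbb P(|b^Tx|<\beta)\le\mathbb P(t<\sqrt\beta)+\mathbb P(|b^Tg|<\sqrt\beta)\le\beta+\sqrt{2\beta/\eta}.$$
Also, $S(B^Tx)$ has law $\mathcal A(B^T\Sigma B)$. Now (7), (a) and (c) prove (iii) when $\beta$ and $\theta$ are small in terms of $\eta$ and $c$.

*Proof of (i) and (ii).* Put $D_{\ell j}=\int H_j^{M_\ell}d\mu_\ell$ and $\gamma_0=1$. The stopping rule gives $|D_{\ell j}|\le\gamma_j/\sqrt\theta$ for $j\le q$. By (4) with $M=0$,
$$\int(b^Tx)^jd\mu=\sum_\ell\sum_{i\le j/2}a_{ji}(b^TM_\ell b)^i\langle D_{\ell,j-2i},b^{\otimes(j-2i)}\rangle. \tag{8}$$
Consequently, for unit $b$ and even $2\le j\le q$,
$$\int(b^Tx)^jd\mu\le\theta^{-3/2}(K_2j^{3/4})^j, \tag{9}$$
where $K_2$ depends only on $c$. This proves (i).

The function $y\mapsto f(S(y))\min\{1,|y|/\beta\}$ is bounded by one and is $3/\beta$-Lipschitz. Consider two measures of mass at most one, in dimension at most $m$, that satisfy (9). We claim that there are $q$ and $\xi'>0$ such that, if their moments in every unit direction agree within $\xi'$ for orders $0,\dots,q$, then their integrals of all such functions agree within $\eta$.

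Otherwise let $q\to\infty$ and $\xi'\to0$. The bounds (9) do not depend on $q$, so tightness and uniform integrability give two distinct limit measures with equal moments. These moments satisfy Carleman's condition in every direction, contradicting the Cramér–Wold theorem. Fix $q$ and $\xi'$ as claimed.

Regard each $D_{\ell j}$, $1\le j\le q$, as a $d\times d^{j-1}$ matrix. Let $L_0$ be the span of all their left singular vectors with singular value above $\xi$. Its dimension is at most $\sum_j\gamma_j^2/(\theta\xi)^2$. Replacing one factor at a time and using symmetry gives, for unit $b$,
$$|\langle D_{\ell j},\,b^{\otimes j}-(P_{L_0}b)^{\otimes j}\rangle|\le j\xi.$$
Under the hypotheses of (ii), the values of (8) at $By$ and $B'y$ therefore differ by $O(\xi)$, uniformly in unit $y$ and $j\le q$. Choosing $\xi$ so that this is at most $\xi'$ proves (ii). □

**Proof of Theorem 2.1:** Each level appends boundedly many vectors and then multiplies the dimension by at most $N+1$. Hence $\dim W$ is bounded.

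Grigoriev and Pasechnik (2005, Theorem 1.2) show the following. For a polynomial of degree $e$ in $s$ quadratic functions of $t$ real variables, one can compute a point in every connected component of its zero set in $(et)^{O(s)}$ arithmetic operations. With the columns of $E$ parametrized in $\mathcal M(W_j)^\perp$, the search for a target $(\Pi_\ell)$ amounts to solving
$$\|E^TE-I\|_F^2+\Big(\sum_\ell\|E^TM_\ell E-\Pi_\ell\|_F^2+y^2-\xi^2/4\Big)^2=0$$
in $(E,y)$. Here $e$ and $s$ are bounded, so Step 2 takes polynomial time.

By Lemma 2.1(i), the expression in (1) is uniformly continuous in $(\Gamma,B,f)$, with a modulus independent of the data. The test functions form a compact set in the uniform norm. Thus $\Delta_W$ can be evaluated within $\eta/2$ from boundedly many pairs $(B,f)$. For Step 4, keep the points of a sufficiently fine fixed grid whose computed value is at most $3\eta$.

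Since the $L_j$ are nested,
$$\sum_j\|(P_{L_{j+1}}-P_{L_j})V\|_F^2\le k.$$
With probability at least $1-\eta$, the selected level has $\|(P_{L_{j+1}}-P_{L_j})V\|_F\le\eta$. Assume this and the conclusion of Lemma 2.1(iii). If $(I-P_{L_{j+1}})V=0$, take $J=P_W$ and use Step 4. Otherwise let $Q$ be a frame spanning the range of this matrix.

The frame $Q$ is orthogonal to $\mathcal M(W)$. It was therefore eligible in all $h$ searches for the target nearest to its profile. These searches produced frames $E_1,\dots,E_h$ with profiles within $\xi$ of that of $Q$. Define
$$J_i=P_W+(Q-E_i)E_i^T.$$
This matrix sends $E_i$ to $Q$ and fixes the orthogonal complement of $E_i$ in $W$. Hence $J_i^TJ_i=P_W$. Its range contains $L_j$ and the columns of $Q$, which gives the second inequality in (2).

By construction, $L_j$, the appended frames and $Q$ are mutually orthogonal for the Euclidean form and for every form $M_\ell$. Thus $J_i$ changes the form $M_\ell$ on $W$ only in the block $E_i$, and by at most $\xi$. It also preserves projections onto $L_0$. Lemma 2.1(ii) therefore applies to $B$ and $J_iB$ for every frame $B$ in $W$ with at most $m$ columns. Together with Lemma 2.1(iii), this gives
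$$\Delta_W(J_i^T\Sigma J_i/\lambda_1)\le2\eta.$$
Step 4 now supplies the first inequality in (2), for every $i$.

Finally, some $i$ has $\operatorname{tr}(E_i^TTE_i)\le k/h$. For this $i$ we have $\|(J_i-P_W)T^{1/2}\|_F^2\le2k/h$, and so
$$\|J_iTJ_i^T-T\|_1\le2\sqrt k\,\sqrt{2k/h}\le\eta.\qquad\square$$

For the next proof, put
$$\mathcal C_k=\{\Gamma\in\mathcal C:\ \lambda_k(\Gamma)\ge1/\kappa-5\eta,\ \ \lambda_{k+1}(\Gamma)\le\rho\lambda_k(\Gamma)+10\eta\}.$$

**Lemma 2** *Fix $r$ and $\delta'>0$, and take $m=rk$. If $\eta$ is sufficiently small, independently of $d$, $W$, $\mu$ and $\beta$, then all $\Gamma_1,\dots,\Gamma_r\in\mathcal C_k$ satisfy*
$$k-\operatorname{tr}_k\Big(\frac1r\sum_iP(\Gamma_i)\Big)\le R_d+\delta'.$$

**Proof:** Suppose that this fails along a sequence with $\eta\to0$. Let $B$ be a frame spanning the ranges of the $P(\Gamma_i)$. Along a subsequence it has a fixed number $p\le m$ of columns, the matrices $B^T\Gamma_iB$ converge to limits $\Gamma_i^*$, and $\nu_B$ converges weakly to a measure $\nu$ of mass at most one.

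Compression by $B$ preserves the $k$ leading eigenpairs and cannot increase the next eigenvalue. The limits therefore satisfy both eigenvalue inequalities of $\Theta_d$, have $k$th eigenvalue at least $1/\kappa$, and their leading projections are the limits of the compressed ones. By (1), $\nu\ge c\,\mathcal A(\Gamma_i^*)$ for each $i$. It suffices to prove that the limits satisfy the asserted inequality with $\delta'=0$, for every $d\ge\max(p,k+1)$.

Pad the $\Gamma_i^*$ with zeros to size $d$ and group them by their range $E$. Angular laws with different ranges are mutually singular. If $m_E$ is the mass of the maximum of the laws in group $E$, then $\sum_Em_E\le1/c$.

Rescale each $\Gamma_i^*$ to have determinant one on its range $E$. Its angular density on the unit sphere of $E$, relative to the uniform law, is $\{\omega^T(\Gamma_i^*)^{-1}\omega\}^{-\dim E/2}$. Integration in polar coordinates shows that the maximum of the corresponding normal densities on $E$ also has integral $m_E$.

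Put $\Sigma_i=\Gamma_i^*+tP_{E^\perp}$. For small $t>0$, these matrices lie in $\Theta_d$ and have the same leading projections. Within a group, all densities are multiplied by the same normal density on $E^\perp$. Hence
$$\int\max_i\phi_{\Sigma_i}\le\sum_Em_E\le1/c,$$
and (3) gives the required inequality. □

**Proof of Theorem 3.1:** (i) For any family in (3), choose a probability density that is at least $c\max_i\phi_{\Sigma_i}$. It is an $\varepsilon$-contamination of every $N(0,\Sigma_i)$. Under this density,
$$\frac1r\sum_i\mathbb E\mathcal L(\hat U,\Sigma_i)\ge k-\operatorname{tr}_k\Big(\frac1r\sum_iP(\Sigma_i)\Big).$$
Take the supremum over families.

(ii) Choose $r$ with $k/\sqrt r\le\delta/4$, and run the reduction with $m=rk$ and small $\eta$. The average of $r$ independent random projections of rank $k$ has expected Frobenius distance at most $\sqrt{k/r}$ from its mean. This is Maurey's sampling argument. Since $\operatorname{tr}_k$ is $\sqrt k$-Lipschitz in that norm, Lemma 2 with $\delta'=\delta/4$ gives
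$$\operatorname{tr}_k\{\mathbb EP(\Gamma)\}\ge k-R_d-\delta/2$$
for every probability distribution on $\mathcal C_k$.

By the minimax theorem, some random $k$-dimensional subspace of $W$ has expected loss at most $R_d+\delta/2$ against every member of $\mathcal C_k$. Restricting to a fine fixed net of subspaces costs at most $\delta/4$ and leaves a linear program of bounded size. Draw $\hat U$ from its solution, and let $T$ be the conditional mean of $P_{\hat U}$. Then
$$\operatorname{tr}\{TP(\Gamma)\}\ge k-R_d-3\delta/4\qquad\text{for all }\Gamma\in\mathcal C_k. \tag{10}$$
If $\mathcal C_k$ is empty, return any subspace.

On the event of Theorem 2.1, take $J$ and $\Gamma$ satisfying the first two inequalities in (2). There is an orthogonal matrix $O$, with $\|O-I\|\le2\eta$, that maps the columns of $V$ into the range of $J$. The matrix $JJ^TO\Sigma O^TJJ^T/\lambda_1$ has eigenvectors $OV$ with eigenvalues $\lambda_i/\lambda_1$, $i\le k$. Its other eigenvalues are at most $\lambda_{k+1}/\lambda_1$, and it is within $5\eta$ of $J\Gamma J^T$. Weyl's inequality gives
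$$\|\Gamma\|\ge1-5\eta \tag{11}$$
and $\Gamma\in\mathcal C_k$. In particular, $\mathcal C_k$ is nonempty. The eigenvalue gap is at least $(1-\rho)/\kappa$, so the Davis–Kahan inequality gives $\|JP(\Gamma)J^T-P(\Sigma)\|=O(\eta)$.

Now use the pair $(J,\Gamma)$ that Theorem 2.1 supplies for our $T$. Then
$$\operatorname{tr}\{TP(\Sigma)\}\ge\operatorname{tr}\{JTJ^TP(\Sigma)\}-\eta\ge\operatorname{tr}\{TP(\Gamma)\}-O(\eta).$$
The exceptional event adds at most $2k\eta$ to the risk. By (10), a sufficiently small constant $\eta$ completes the proof. □

**Proof of Theorem 3.2:** (i) Let $G=N(0,\operatorname{diag}(1,1,c^2,\dots,c^2))$. For a unit vector $v$ in the first coordinate plane, put $\Sigma_v=c^2I+(1-c^2)vv^T$. Comparing densities shows that $G\ge cN(0,\Sigma_v)$ for every such $v$. Sample from $G$ and choose $v$ independently and uniformly on the circle. With probability at least $(2/\pi)\arcsin\sqrt\gamma$ we have $(v^T\hat u)^2\le\gamma$, and hence $\hat u^T\Sigma_v\hat u\le c^2+\gamma$. Some fixed $v$ therefore has the stated property.

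(ii) Run the reduction with $k=1$ and $m=2$. Let $\mathcal C'$ consist of the members of $\mathcal C$ that satisfy (11). We claim that, for a sufficiently small constant $\eta$, some unit $u\in W$ has
$$u^T\Gamma u\ge c^2-\delta/2\qquad\text{for all }\Gamma\in\mathcal C'. \tag{12}$$

Discard the atoms of $\mu$ orthogonal to $W$, which do not affect $\Delta_W$. Let $u$ maximize $\int\log|u^Tx|\,d\mu$ over the unit sphere of $W$. Then $u^Tx\ne0$ at every atom. For $a\in W$, write $y=a^Tx/u^Tx$. Maximality gives
$$\int\log|1+y/t|\,d\mu\le\mu(\mathbb R^d)\log|u+a/t|,\qquad t>0.$$
We integrate this inequality using the identity
$$\int_0^\infty\log|1+z/t|\,t^{-1/2}dt=2\pi\operatorname{Re}\sqrt z.$$
It is elementary for $z>0$ and extends to all complex $z$ by analytic continuation and continuity. Since $|u+a/t|=|1+z/t|$ when $|z|=|a|$ and $\operatorname{Re}z=a^Tu$, we obtain
$$\int\Big(\frac{a^Tx}{u^Tx}\Big)_+^{1/2}d\mu\le\Big(\frac{|a|+a^Tu}{2}\Big)^{1/2}. \tag{13}$$

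Suppose that (12) fails for these maximizers along a sequence with $\eta\to0$. Let $B$ be a two-column frame in $W$ whose first column is $u$ and whose range contains a leading eigenvector of an offending matrix. In these planar coordinates, (13) also holds for $\nu_B$. Pass to limits $\Gamma$ and $\nu$ as in Lemma 2. Then $\|\Gamma\|=1$, $\nu\ge c\,\mathcal A(\Gamma)$ and $u^T\Gamma u\le c^2-\delta/2$.

Adding (13) for the two unit vectors orthogonal to $u$ shows that $\nu$ gives no mass to $u^\perp$. Writing $\sigma^2(b)=b^T\Gamma b$, we conclude that $\sigma(u)>0$. By lower semicontinuity, (13) holds for $\nu$.

Under $\mathcal A(\Gamma)$, the ratio $y$ has a possibly degenerate Cauchy law. Its complex location-scale parameter $z$ satisfies $|z|=\sigma(a)/\sigma(u)$ and $\operatorname{Re}z=a^T\Gamma u/\sigma^2(u)$. The Poisson formula gives $\mathbb E\sqrt{y_+}=\operatorname{Re}\sqrt z$. Therefore
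$$c^2\Big\{\frac{\sigma(a)}{\sigma(u)}+\frac{a^T\Gamma u}{\sigma^2(u)}\Big\}\le|a|+a^Tu. \tag{14}$$
Let $v$ be a unit leading eigenvector of $\Gamma$. If $v^Tu\ne0$, take the reflection $a=2(v^Tu)v-u$. Then $|a|=1$ and $\sigma(a)=\sigma(u)$, and (14) reduces to $\sigma^2(u)\ge c^2$. If $v^Tu=0$, take $a=tv-u$. Then (14) reads
$$c^2\big\{\sqrt{1+t^2/\sigma^2(u)}-1\big\}\le\sqrt{1+t^2}-1,$$
and letting $t\to0$ gives the same conclusion. This contradiction proves (12).

Let $\hat u$ maximize $\min_{\Gamma\in\mathcal C'}u^T\Gamma u$ over an $\eta$-net of the unit sphere of $W$, and let it be arbitrary if $\mathcal C'$ is empty. Apply Theorem 2.1 with $T=\hat u\hat u^T$. The derivation of (11) used no eigenvalue gap, so the resulting $\Gamma$ lies in $\mathcal C'$. With probability at least $1-2\eta$,
$$\hat u^T\Sigma\hat u/\lambda_1\ge\hat u^T\Gamma\hat u-2\eta\ge c^2-\delta/2-4\eta.$$
It remains to take $\eta\le\delta/8$. □

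**Proof of Theorem 4.1:** Choose coordinates so that $v=(e_1+\dots+e_p)/\sqrt p$, and put $F=N(0,\Sigma)$. By symmetry, $\Sigma_R(F)=aI+bvv^T$. For $g\sim F$, Jensen's inequality and $|g|^2\ge\rho|\Sigma^{-1/2}g|^2$ give
$$0\preceq\Sigma_R(F)\preceq\mathbb E\,S(g)S(g)^T\preceq I/(\rho d).$$
Hence $|b|\le1/(\rho d)$.

Any $A\succeq0$ of trace one equals $\mathbb E\omega\omega^T$ for a symmetrically distributed unit vector $\omega$. Let $H_t$ be the law of $e^{tU}\omega$, where $U$ is independent of $\omega$ and uniform on $[1,2]$. Consider $X,Y,Z$ drawn independently from $cF+\varepsilon H_t$, and let $t\to\infty$.

With probability $1-c^3$ there is an outlier among them. The outlier with the largest $U$ then dominates, and it is equally likely to be each of the three. If it is $X$, the product $S(X-Y)S(X-Z)^T$ tends to $\omega\omega^T$. If it is $Y$ or $Z$, its independent symmetric direction makes the expected contribution tend to zero. Thus
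$$\Sigma_R(cF+\varepsilon H_t)\longrightarrow c^3\Sigma_R(F)+(1-c^3)A/3.$$

The matrix $A_0=(\rho d)^{-1}\sum_{i\le p}e_ie_i^T-bvv^T$ is positive semidefinite, with trace at most $(p+1)/(\rho d)\le\varepsilon$. Since $c^3\varepsilon<(1-c^3)/3$, we can choose $A$ so that
$$(1-c^3)A/3=c^3A_0+D,$$
where $D$ is diagonal with positive entries. The limit is then diagonal, and a generic such $D$ makes its entries distinct. The eigenvectors converge to the $\pm e_i$, and $(e_i^Tv)^2\le1/p$ for every $i$. Any sufficiently large $t$ proves the theorem. □

## References

[1] Ball, K. (2001). The complex plank problem. *Bulletin of the London Mathematical Society*, **33**.

[2] Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *Proceedings of STOC*.

[3] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, **46**.

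[4] Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *Proceedings of FOCS*.

[5] Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. *Proceedings of SODA*.

[6] Diakonikolas, I., Kane, D. and Kongsgaard, D. (2020). List-decodable mean estimation via iterative multi-filtering. *Proceedings of NeurIPS*. arXiv:2006.10715.

[7] Diakonikolas, I., Kane, D. and Stewart, A. (2018). Learning geometric concepts with nasty noise. *Proceedings of STOC*.

[8] Galicer, D., Ortega-Moreno, O. and Pinasco, D. (2026). Strong polarization and entropy. arXiv:2606.02567.

[9] Grigoriev, D. and Pasechnik, D. (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, **14**. arXiv:cs/0403008.

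[10] Huber, P. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, **35**.

[11] Jambulapati, A., Li, J. and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *Proceedings of NeurIPS*.

[12] Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components. *Journal of the American Statistical Association*, **80**.

[13] Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press.

[14] Marden, J. (1999). Some robust estimates of principal components. *Statistics & Probability Letters*, **43**.

[15] Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

[16] Ortega-Moreno, O. (2021). An optimal plank theorem. *Proceedings of the American Mathematical Society*, **149**.

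[17] Tyler, D. (2005). Discussion of "Breakdown and groups" by P. L. Davies and U. Gather. *Annals of Statistics*, **33**.

[18] Visuri, S., Koivunen, V. and Oja, H. (2000). Sign and rank covariance matrices. *Journal of Statistical Planning and Inference*, **91**.

[19] Xu, H., Caramanis, C. and Mannor, S. (2010). Principal component analysis with contaminated data: the high dimensional case. arXiv:1002.4658.

[20] Yu, K., Dang, X. and Chen, Y. (2013). Robustness of the affine equivariant scatter estimator based on the spatial rank covariance matrix. Manuscript, March 31.

[21] Zhao, Y. (2022). Exploring a planet, revisited. *American Mathematical Monthly*, **129**.
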